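# Fairness on Every Prefix: An Approximation Scheme for Footrule Aggregation under Proportional Quotas with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking may be read to any depth, so the strongest notions of fairness in rank aggregation impose group quotas on every prefix. Under the Spearman footrule, with an unrestricted number of groups, the best known approximation factor for these notions is 3. Even for a single constrained prefix it is 2.

We give a randomized polynomial-time approximation scheme (PTAS) for any number of disjoint groups and any set of constrained prefixes. The output meets every quota exactly. We require the quotas to be *proportional*: there are shares $\rho_a$, of sum at most one, such that the range allowed to group $a$ in the top $t$ positions always contains $\rho_a t$. This covers p-fairness and all feasible instances of top-$k$ and block fairness. It also gives a $(2+\varepsilon)$-approximation under Kendall-tau for the same quotas. Proportionality cannot simply be dropped: with arbitrary prefix quotas, footrule aggregation has no PTAS unless P = NP, even for 16 input rankings.

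## 1 Introduction

Rank aggregation combines $n$ rankings of $d$ candidates into one ranking that is close to them on average. When closeness is measured by the Spearman footrule, this is an assignment problem and can be solved exactly (Dwork et al., 2001).

In hiring, admissions and search, the output must also represent groups of candidates adequately. Top-$k$ fairness constrains one prefix, which suffices if the number of selected candidates is known in advance. A waiting list or a list of search results has no such cutoff. For this reason Wei et al. (2022) require *p-fairness*: every prefix contains each group in proportion to its size, up to rounding. Chakraborty et al. (2022) study the related notions of strict and block fairness.

Both papers reduce aggregation to finding a closest fair ranking, which gives a factor of 3 for the footrule. Chakraborty, Mazumdar, Saha and Yan (2026a) improved the factor to 2 for a single prefix. They asked for a better factor and for algorithms that handle stronger fairness notions. Chakraborty, Le and Yan (2026b) then gave a randomized exact algorithm when the numbers of groups and of constrained prefixes are both constant. They also showed that with many groups, one prefix already makes the problem NP-hard. With many groups and many prefixes, the factor has remained 3.

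**Our Contribution.** We answer both questions with one algorithm.

**Theorem 1.1 (Informal).** *For proportional quotas, fair rank aggregation under the Spearman footrule has a randomized PTAS. The numbers of disjoint groups and of constrained prefixes are unrestricted.*

By the NP-hardness above, an exact polynomial-time algorithm is not to be expected. The scheme also applies to arbitrary quotas on a constant number of prefixes (Appendix B), where only an additive error of $\varepsilon nd^2$ in total distance was known (Chakraborty et al., 2026b). Some assumption on the quotas is necessary (Appendix C).

**Theorem 1.2 (Informal).** *For arbitrary quotas on arbitrarily many prefixes and disjoint groups, there is no PTAS unless P = NP, even when $n=16$.*

The proof of Theorem 1.1 has two parts. In Section 3 we round the natural linear program independently for each group and then repair the collisions. Quotas confine the $r$-th member of a group to a window of positions, and deeply nested windows can make the repair as expensive as the solution itself. Under proportional quotas, every two layers of such a nest either double its length or halve the total share of the groups that have no window inside it. We use this to restrict the dual solutions of the repair problem. The result is an error of $\varepsilon\,\mathrm{OPT}+O_\varepsilon(d\log d)$ in average distance.

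In Section 4 we remove the additive term by recursively splitting the positions into blocks. A split needs a guess, whose size is governed by the number of long displacements in the optimum. If the guesses along a branch become too large to enumerate, those displacements pay for the additive error of rounding. This part works for arbitrary quotas.

**Related Works.** Celis et al. (2018) introduced general prefix quotas for a single ranking. Under Kendall-tau, Chakraborty et al. (2025) obtain a factor of $2+\varepsilon$ for top-$k$ fairness and $2.881$ for block fairness. Ando and Yokoi (2026) extend these bounds to matroid constraints. For p-fairness with many groups, the polynomial-time algorithm of Wei et al. (2022) has factor 4. Appendix A gives $2+\varepsilon$ for both block fairness and p-fairness.

Several of our tools are borrowed. The window formulation comes from proportionate scheduling (Baruah et al., 1996) and was used for rankings by Wei et al. (2022). Total unimodularity underlies the top-$k$ algorithm of Chakraborty et al. (2026a), and exact matching was brought to fair aggregation by Chakraborty et al. (2026b). Bounding a random matching through its dual potentials is a classical method (see Talagrand, 2014). Our splits use random shifts as in Arora (1998). Kenyon-Mathieu and Schudy (2007) also turn an additive guarantee into a multiplicative one by recursion, for unconstrained Kendall-tau aggregation.

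## 2 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$ and $z^+=\max(z,0)$. Intervals consist of integers unless we call them real. For an interval $I$, $|I|$ is its number of points and $\operatorname{len}I=|I|-1$. *Cut $t$* separates positions $t$ and $t+1$. Throughout, $d\ge2$ and $0<\varepsilon\le1/4$.

**Distance metric.** A ranking $\pi$ places candidate $i$ at position $\pi(i)$. The footrule distance is $F(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|$. For a list $S$ of $n$ input rankings, put
$$c_i(x)=\frac1n\sum_{\pi\in S}|\pi(i)-x|,\qquad \mathrm{Obj}(\sigma)=\frac1n\sum_{\pi\in S}F(\pi,\sigma)=\sum_i c_i(\sigma(i)).$$
Our algorithms rely only on the inequalities
$$|c_i(x)-c_i(x')|\le|x-x'|\le c_i(x)+c_i(x').\tag{1}$$

**Fair Rank Aggregation.** The candidates are partitioned into groups $G_1,\dots,G_g$.

**Definition 2.1 (Fair Ranking).** Given nonnegative integer quotas $l_a(t),u_a(t)$, a ranking is *fair* if, for all $a\in[g]$ and $t\in[d]$, its top $t$ positions contain between $l_a(t)$ and $u_a(t)$ members of $G_a$. An unconstrained prefix has quotas $0$ and $d$.

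We assume that a fair ranking exists, and write $\mathrm{OPT}$ for the minimum of $\mathrm{Obj}$ over fair rankings.

**Definition 2.2 (Proportional Quotas).** Quotas are *proportional* if there are $\rho_a\ge0$ with $\sum_a\rho_a\le1$ such that $l_a(t)\le\rho_at\le u_a(t)$ for all $a,t$.

The quotas $\lfloor\alpha_at\rfloor,\lceil\beta_at\rceil$, on any set of prefixes, are proportional whenever $\alpha_a\le\beta_a$ and $\sum_a\alpha_a\le1$. This holds for p-fairness, where $\alpha_a=\beta_a=|G_a|/d$. In block fairness, $\alpha_at$ and $\beta_at$ are integers at the constrained prefixes, so feasibility implies proportionality. Feasible quotas on a single prefix $k$ are proportional with $\rho_a=l_a(k)/k$.

Replacing $l_a(t)$ by $\max_{s\le t}l_a(s)$ and $u_a(t)$ by $\min_{s\ge t}u_a(s)$ preserves fairness and proportionality. So we assume both are nondecreasing, and set $l_a(0)=0$. For proportional quotas we may take $\rho_a=\max_t l_a(t)/t$, which is either $0$ or at least $1/d$.

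**Seats and windows.** Group $a$ has *seats* $(a,1),\dots,(a,|G_a|)$, in this order. Seat $j=(a,r)$ has the *window*
$$W_j=\{x\in[d]: l_a(x-1)<r\le u_a(x)\}.$$
A *schedule* is a bijection from seats to positions that puts each seat in its window.

In a fair ranking, the $r$-th member of $G_a$ lies in $W_{(a,r)}$. So windows are nonempty intervals, and both endpoints are nondecreasing in $r$. For $t<d$, exactly $l_a(t)$ windows of group $a$ end by position $t$, and at most $u_a(t)$ start by $t$. Hence any schedule, with each group's candidates assigned to its seats in any way, gives a fair ranking. Under proportional quotas, for $1\le s<t<d$,
$$\#\{r:W_{(a,r)}\subseteq(s,t]\}=(l_a(t)-u_a(s))^+\le\rho_a(t-s).\tag{2}$$

**Definition 2.3 (Task).** A *task* $(B,X,U)$ consists of an interval $B$, a set $X$ of seats that some schedule maps onto $B$, and a set $U$ of candidates. For each group $a$, its parts $X_a$ and $U_a$ have equal size. A *solution* schedules $X$ on $B$ and matches each $U_a$ to $X_a$. Its cost is the sum of the costs $c_i$ at the resulting positions.

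The original problem is the task with $B=[d]$. We use three standard facts.

* **Sorting.** Pairing two equally long lists of integers in sorted order minimizes the sum, the sum of squares, and the maximum of the distances. The sum equals $\sum_t|N(t)-N'(t)|$, where $N(t)$ and $N'(t)$ count the entries that are at most $t$.
* **Random signs** (Massart, 2000). For a finite $V\subseteq[-L,L]^M$ and uniform $\zeta\in\{\pm1\}^M$, we have $\mathbb E\max_{v\in V}\langle\zeta,v\rangle\le L\sqrt{2M\ln|V|}$.
* **Exact matching** (Mulmuley et al., 1987; Camerini et al., 1992). Let each edge of a bipartite graph on $O(d)$ vertices have a cost and $k\ge1$ weights, all integers of absolute value $d^{O(1)}$. A cheapest perfect matching with prescribed totals for the $k$ weights, if one exists, can be found with probability $1-\delta$ in time $d^{O(k)}\log(1/\delta)$. To reduce to the usual single-weight statement, pack the cost and the weights into one integer.

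## 3 Rounding under Proportional Quotas

**Theorem 3.1.** *Suppose the quotas are proportional. There is a randomized polynomial-time algorithm that, given a task with optimum $\mathrm{OPT}_B$, returns a solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}_B+K|B|$, where $K=O(\varepsilon^{-5}\log d)$. The algorithm does not depend on $\varepsilon$.*

**LP formulation.** Let $l^X_a(t)$ and $u^X_a(t)$ count the seats of $X_a$ whose windows end, respectively start, by position $t$. Consider the relaxation
$$\min\sum_{i\in U,\,x\in B}c_i(x)y_{ix}\quad\text{s.t. $y$ is doubly stochastic,}\quad l_a^X(t)\le z_a(t)\le u_a^X(t)\ \ (a\in[g],\ t\in B),$$
where $z_a(t)=\sum_{i\in U_a}\sum_{x\le t}y_{ix}$. Fix an optimal $y$, of value $\mathrm{LP}\le\mathrm{OPT}_B$.

**Description of the algorithm.** For one group $a$, consider the nonnegative matrices on $U_a\times B$ whose row sums are $1$ and whose mass on each prefix $t$ lies between $\lfloor z_a(t)\rfloor$ and $\lceil z_a(t)\rceil$. The constraints form two laminar families, so they are totally unimodular. The restriction of $y$ is therefore a convex combination of integral such matrices, computable in polynomial time.

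> **Algorithm 1 (Round).**
> 1. Independently for each group, sample a matrix from this combination. Each candidate gets a tentative position, and positions may collide.
> 2. In each group, match the candidates to the seats in order of tentative position. Let $p_j$ be the tentative position of seat $j$.
> 3. Return this matching together with a schedule $\xi$ of $X$ on $B$ that minimizes $\sum_j|\xi_j-p_j|$.

The prefix bounds ensure that $p_j\in W_j$. Let $\operatorname{Rep}(p)$ be the minimum in Step 3. By (1), the expected cost is at most $\mathrm{LP}+\mathbb E\operatorname{Rep}(p)$.

**Analysis of the algorithm.** Call $\varphi:B\to\mathbb R$ *stable* if there is a schedule $\xi$ of the task with
$$\varphi(\xi_j)\le\varphi(x)+|x-\xi_j|\qquad\text{for all }j\in X,\ x\in W_j\cap B.\tag{3}$$
Let $p'$ be an independent copy of $p$. The *arc* of seat $j$ is the interval $[p_j^-,p_j^+]$ with endpoints $p_j$ and $p_j'$. Define the 1-Lipschitz function
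$$\varphi_j(x)=\min_{x'\in[p_j^-,p_j^+]}\big(\varphi(x')+|x-x'|\big).$$
Call cut $t$ *rigid* if $\sum_al_a(t)=t$.

**Lemma 3.2.** *We have*
$$\mathbb E\operatorname{Rep}(p)\le\mathbb E\sup_{\varphi\text{ stable}}\sum_j\big(\varphi_j(p_j)-\varphi_j(p_j')\big),\qquad \mathbb E\sum_j|p_j-p'_j|\le2\,\mathrm{LP}.$$
*No two arcs of one group cross the same cut, and no arc crosses a rigid cut.*

*Proof.* By duality for the assignment problem, there is a $\varphi$, depending only on $p$, such that
$$\operatorname{Rep}(p)=\sum_j\min_{x\in W_j\cap B}\big(\varphi(x)+|x-p_j|\big)-\sum_{x\in B}\varphi(x).$$
An optimal schedule attains every minimum, so $\varphi$ is stable by the triangle inequality. Each position has expected load one, so $\sum_x\varphi(x)=\mathbb E_{p'}\sum_j\varphi(p'_j)$. The $j$-th minimum is at most $\varphi_j(p_j)$, and $\varphi(p_j')\ge\varphi_j(p'_j)$. This proves the first inequality. The second follows from the sorting fact and (1).

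The number of arcs of a group that cross cut $t$ is the difference between its two sampled counts on prefix $t$. This is at most one, and it is zero if $z_a(t)$ is an integer. If $t$ is rigid, the seats whose windows end by $t$ fill $[t]$ in every schedule. Then $\sum_al_a^X(t)=|B\cap[t]|=\sum_az_a(t)$, so each $z_a(t)$ equals the integer $l_a^X(t)$. ∎

The next lemma is where we use proportionality. It says that a stable function cannot fall steeply on both sides of an interval. For a real or integer interval $I$, let $m(I)$ be the sum of $\rho_a$ over the groups that have no window inside $I$, and put
$$\lambda(I)=\log_2\max\{m(I),1/(2d)\}.$$
This quantity lies in $[-\log_2(2d),0]$ and does not increase as $I$ grows.

**Lemma 3.3.** *Let $I^-\subseteq I^+\subseteq B$ be nonempty intervals with $|I^+|\le2|I^-|$, such that no rigid cut separates two points of $I^+$. Let $\varphi$ be stable and nonnegative on $I^-$. Then, on some interval containing $I^-$ and an endpoint of $I^+$,*
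$$\varphi\ge-|I^+|\big(5+4(\lambda(I^-)-\lambda(I^+))\big).$$

*Proof.* Place the seats by the schedule in (3). Fix $o\in I^-$, and put $N=|I^+|$ and $\psi(x)=\varphi(x)+|x-o|$. Suppose $x,x'\in I^+$ and the seat at $x$ has $x'$ in its window. By (3),

* $\psi(x')\ge\psi(x)-2N$;
* $\psi(x')\ge\psi(x)$ if $x$ lies between $o$ and $x'$.

For $k\ge0$, let $I_k$ be the maximal subinterval of $I^+$ containing $o$ on which $\psi\ge-2kN$. Then $I^-\subseteq I_0\subseteq I_1\subseteq\cdots$. We claim that if $k\ge1$ and $I_{k+1}$ contains neither endpoint of $I^+$, then
$$\lambda(I_{k+1})\le\lambda(I_{k-1})-1.\tag{4}$$

By the first inequality, seats placed in $I_{k-1}$ have their windows in $I_k$, and seats placed in $I_k$ have their windows in $I_{k+1}$. Consider a seat placed in $I_k$ whose window leaves $I_k$. It is placed outside $I_{k-1}$, say to the right. By the second inequality its window does not leave $I_k$ on the right, so it leaves on the left. The window thus extends beyond $I_{k-1}$ on both sides. Window endpoints are monotone within a group, so this seat's group has no window inside $I_{k-1}$.

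We now count the seats placed in $I_k$ using (2).

* A group with a window inside $I_{k-1}$ contributes only seats with windows inside $I_k$, hence at most $\rho_a|I_k|$ seats.
* Any other contributing group has a window inside $I_{k+1}$. It contributes at most $\rho_a|I_{k+1}|\le2\rho_a|I_k|$ seats.

Dividing by $|I_k|$ gives
$$1\le\big(1-m(I_{k-1})\big)+2\big(m(I_{k-1})-m(I_{k+1})\big),$$
so $m(I_{k+1})\le m(I_{k-1})/2$. If $m(I_{k-1})>0$, then it is at least $1/d$, and (4) follows.

If $m(I_{k-1})=0$, groups of the second kind contribute nothing. Writing $I_k=(s,t]$, we get
$$t-s\le\sum_a(l_a(t)-u_a(s))^+\le\sum_a\rho_a(t-s)\le t-s.$$
Equality forces $\sum_a\rho_a=1$ and $l_a(t)=\rho_at$ for all $a$. Then cut $t$ is rigid, a contradiction. This proves the claim.

Let $h=\lfloor\lambda(I^-)-\lambda(I^+)\rfloor+1$. By (4), $I_{2h}$ must contain an endpoint of $I^+$. On $I_{2h}$ we have $\varphi\ge-(4h+1)N$. ∎

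Now condition on the unordered pair of samples of each group. This fixes the arcs. Independent fair coins, one for each group, decide which sample is $p$.

We discard arcs of length zero and divide the others into *classes*. An arc has class $(\ell,s,t)$ if $\ell$ is the power of two with $\ell\le p_j^+-p_j^-<2\ell$, and $s,t$ are the first and last multiples of $\lceil\varepsilon\ell\rceil$ in the arc. Then $s-p_j^-$ and $p_j^+-t$ are less than $\varepsilon\ell$, and $t-s\ge\ell/2$. For a nonempty class, let $I^-=[s,t]$, let $I^+$ be the union of its arcs, and put
$$D=15+12\big(\lambda(I^-)-\lambda(I^+)\big).$$

**Lemma 3.4.** *For a class with $M$ arcs,*
$$\mathbb E\sup_{\varphi\text{ stable}}\sum_{j\text{ in the class}}\big(\varphi_j(p_j)-\varphi_j(p'_j)\big)=O(\varepsilon\ell M+\varepsilon^{-3}\ell D).$$

*Proof.* All arcs of the class cross cut $s$, so they belong to distinct groups. Up to an error of $2\varepsilon\ell M$, the sum is therefore $\sum_j\zeta_j(\varphi_j(t)-\varphi_j(s))$ with independent uniform signs $\zeta_j$.

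Add a constant to $\varphi$ so that its minimum on $[s,t]$ is zero. Put
$$L_j=\min_{p_j^-\le x\le s}(\varphi(x)+s-x),\qquad R_j=\min_{t\le x\le p_j^+}(\varphi(x)+x-t).$$
Let $\varphi^s$ and $\varphi^t$ be the minima over $[s,t]$ of $\varphi(x)+x-s$ and $\varphi(x)+t-x$. Both lie between $0$ and $t-s$. Then
$$\varphi_j(s)=\min\{L_j,\ \varphi^s,\ R_j+t-s\},\qquad\varphi_j(t)=\min\{L_j+t-s,\ \varphi^t,\ R_j\}.\tag{5}$$

We have $|I^+|\le\min(2|I^-|,3\ell)$. Every cut inside $I^+$ is crossed by an arc, so none is rigid. By Lemma 3.3, either all $L_j$ or all $R_j$ are at least $-D\ell$.

It follows that truncating all $L_j,R_j$ to the real interval $[-(D+2)\ell,2\ell]$ leaves the difference of the two expressions in (5) unchanged. Truncation from above changes neither minimum. If $L_j\ge-D\ell$ and $R_j\le-(D+2)\ell$, the difference is $-(t-s)$ both before and after truncation. The other case is symmetric.

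Round the truncated numbers, and also $\varphi^s,\varphi^t$, down to multiples of $\varepsilon\ell$. Each difference changes by at most $\varepsilon\ell$, and each rounded number has at most $Z=O(D/\varepsilon)$ possible values. Moreover, $L_j$ is monotone in $p_j^-$ and $R_j$ is monotone in $p_j^+$. So the rounded difference vectors, over all stable $\varphi$, form a set $V\subseteq[-3\ell,3\ell]^M$ with
$$|V|\le Z^2\binom{M+Z}{Z}^2.$$
The binomial theorem gives $\binom{M+Z}Z\le(1+\varepsilon^2)^M(1+\varepsilon^{-2})^Z$. Hence $\ln|V|=O(\varepsilon^2M+\varepsilon^{-2}D)$. The bound for random signs is then
$$O(\varepsilon\ell M+\varepsilon^{-1}\ell\sqrt{MD})=O(\varepsilon\ell M+\varepsilon^{-3}\ell D).\qquad∎$$

*Proof of Theorem 3.1.* A single $D$ can be of order $\log d$, but these values telescope across scales. For real $x$, let $\lambda_h(x)=\lambda([x-2^h,x+2^h])$. Take a class with $\ell=2^h$. For every real $x\in[s+\ell/8,t-\ell/8]$, a set of measure at least $\ell/4$,
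$$\lambda(I^-)-\lambda(I^+)\le\lambda_{h-3}(x)-\lambda_{h+2}(x).$$
For each $h$, a point $x$ lies between $s$ and $t$ for $O(\varepsilon^{-2})$ classes. Therefore
$$\sum_{\text{classes}}\ell D\le O(\varepsilon^{-2})\int_{\min B}^{\max B}\sum_{0\le h\le\log_2d}\big(1+\lambda_{h-3}(x)-\lambda_{h+2}(x)\big)\,dx=O(\varepsilon^{-2}|B|\log d).$$
Also $\sum_{\text{classes}}\ell M\le\sum_j|p_j-p'_j|$. Lemmas 3.2 and 3.4 now give
$$\mathbb E\operatorname{Rep}(p)=O(\varepsilon)\,\mathrm{LP}+O(\varepsilon^{-5}|B|\log d).$$
Rescaling $\varepsilon$ completes the proof. ∎

## 4 The Approximation Scheme

**Theorem 4.1.** *There is a randomized algorithm that, given $n$ rankings of $d$ candidates in any number of disjoint groups and feasible proportional quotas, returns a fair ranking $\sigma$. With probability at least $1-1/d$, it satisfies $\mathrm{Obj}(\sigma)\le(1+\varepsilon)\mathrm{OPT}$. The running time is $\operatorname{poly}(n)\cdot d^{2^{O(1/\varepsilon^2)}}$.*

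**Ranges and anchors.** Let $o_i$ minimize $c_i$. The initial *range* of candidate $i$ is
$$J_i=\{x\in[d]:|x-o_i|\le c_i(o_i)/\varepsilon\}.$$
Thus $\sum_i\operatorname{len}J_i\le2\,\mathrm{OPT}/\varepsilon$.

For the analysis, fix an optimal fair ranking $\sigma^*$. The *anchor* $b_i$ is $\sigma^*(i)$ if this lies in $J_i$, and $o_i$ otherwise. In the second case, (1) gives $c_i(o_i)\le\varepsilon|\sigma^*(i)-o_i|\le2\varepsilon c_i(\sigma^*(i))$. Using (1) again, in both cases
$$c_i(b_i)+|\sigma^*(i)-b_i|\le(1+4\varepsilon)c_i(\sigma^*(i)).\tag{6}$$

In a task, the *target* $v_j^*$ of the $r$-th seat of $X_a$ is the $r$-th smallest anchor in $U_a$. By (1), every schedule $x$ of the task satisfies
$$\mathrm{OPT}_B\le\sum_{i\in U}c_i(b_i)+\sum_{j\in X}|x_j-v_j^*|.\tag{7}$$
The algorithm does not know the anchors. It locates them gradually by narrowing the ranges.

**Splitting a task.** Let $w\ge1$ and $\theta$ be integers, and suppose that every current range has at most $w$ points. The intervals $(\theta+rw,\theta+(r+1)w]$, for $r\in\mathbb Z$, are *cells*. The points $\theta+rw+\frac12$ are *borders*.

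In each group, match the candidates to the seats in order of $\min J_i$. Let $i(j)$ be the candidate of seat $j$, let $v_j=\min J_{i(j)}$, and let $\delta_j$ be the distance from $v_j$ to the nearest border. Define
$$\operatorname{pen}_j(\Delta)=\min(w,\Delta)\cdot\mathbf 1[\Delta>\delta_j].$$
For a cell $C$ lying strictly between a position $y$ and $v_j$, let $\chi_j(y,C)$ be $1$ if $y<v_j$ and $-1$ if $y>v_j$. For all other cells let it be $0$. The *flux* of a schedule $x$ is the vector with entries $P_C(x)=\sum_j\chi_j(x_j,C)$, indexed by the cells that meet $B$.

Given a vector $P$, the *split* uses exact matching to find a schedule $x'$ of flux $P$ that minimizes
$$\operatorname{Sur}(x')=\sum_j\Big((|x'_j-v_j|-w)^++24\operatorname{pen}_j(|x_j'-v_j|)\Big).$$
For each cell $C$ meeting $B$, it creates the child task $(B\cap C,X_C,i(X_C))$, where $X_C=\{j:x'_j\in C\}$. Any solutions of the children combine into a solution of the task.

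The next lemma shows that the flux is all we need to know about a good schedule. We need not guess which seats, or which groups, move between cells.

**Lemma 4.2.** *Suppose $b_i\in J_i$ for all $i\in U$. Let $x$ be a schedule of the task, and split with $P=P(x)$. Put*
$$\Delta_j=\max\{|x_j-v_j|,\ |v_j^*-v_j|,\ |b_{i(j)}-v_j|\},\qquad e_j=\operatorname{pen}_j(\Delta_j).$$
*Let $f(\Delta)=\Delta+\Lambda(\Delta)$, where $\Lambda$ is 1-Lipschitz and $0\le\Lambda(\Delta)\le\min(w,\Delta)$. Let $v^{**}$ denote the targets in the children. Then the children have schedules, together denoted $x''$, such that*
$$\sum_jf(|x_j''-v_j^{**}|)\le\sum_jf(|x_j-v_j^*|)+48\sum_je_j.$$

*Proof.* We have $|b_{i(j)}-v_j|<w$, and so $|v_j^*-v_j|<w$ by the sorting fact. Put $\Delta'_j=|x_j'-v_j|$.

Call seat $j$ *quiet* if $\max(\Delta_j,\Delta_j')<\delta_j$, and *loud* otherwise. For a quiet seat, the points $v_j,v_j^*,b_{i(j)},x_j,x'_j$ all lie in one cell. For a loud seat, put
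$$\mu_j=\min\{w,\max(\Delta_j,\Delta'_j)\}\le e_j+\operatorname{pen}_j(\Delta'_j).$$
Let $\mu$ be the sum of $\mu_j$ over the loud seats.

*Step 1: move each seat into its child.* For $j\in X_C$, let $\hat x_j$ be the point of $B\cap C$ nearest to $x_j$. It lies between $x_j$ and $x_j'$, hence in $W_j$. Quiet seats do not move. For a loud seat, $|\hat x_j-x'_j|\le2\mu_j$ and $|v_j^*-v_j|\le\mu_j$. Thus $|\hat x_j-v_j^*|\le\Delta_j'+3\mu_j$, which gives
$$f(|\hat x_j-v_j^*|)\le(\Delta_j'-w)^++8\mu_j.\tag{8}$$

*Step 2: bound the imbalance.* For $t\in B$, put
$$\operatorname{ex}(t)=\sum_j\big(\mathbf 1[\hat x_j\le t]-\mathbf 1[x_j\le t]\big),$$
and let $C(t)$ be the cell containing $t$. For any position $y$, the quantity $\mathbf 1[y\le t]-\mathbf 1[v_j\le t]$ equals $\chi_j(y,C(t))$ for all but at most $\min(2w,|y-v_j|)$ values of $t$. At those values the two differ by one.

For a loud seat and $y\in\{x_j,\hat x_j\}$, there are at most $2\mu_j$ such values. Also $\chi_j(\hat x_j,\cdot)=\chi_j(x'_j,\cdot)$, and quiet seats contribute neither to $\operatorname{ex}$ nor to either flux. Since $x$ and $x'$ have the same flux, we obtain $\sum_{t\in B}|\operatorname{ex}(t)|\le4\mu$.

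*Step 3: remove collisions.* Fix a child with interval $(s,s']$. For $s\le t\le s'$, consider
$$\#\{j\in X_C:x_j\le t\}-(t-s).$$
This equals $\operatorname{ex}(t)$ when $s<t<s'$. It is nonnegative at $s$, nonpositive at $s'$, and changes by $0$ or $-1$ at each step. So it vanishes at some $t_0$.

We schedule the $t_0-s$ seats of $X_C$ with $x_j\le t_0$ on $(s,t_0]$, allowing seat $j$ the interval $[\hat x_j,\min(\max W_j,t_0)]$. By Hall's theorem, it suffices that each $(p,q]\subseteq(s,t_0]$ contains at most $q-p$ of these intervals.

* If $p>s$, the seats concerned have distinct positions $\hat x_j=x_j$ in $(p,q]$.
* If $p=s$ and $q<t_0$, their windows end by $q$, so $x'$ places them in $(s,q]$.
* If $p=s$ and $q=t_0$, the count is exact.

Symmetrically, we schedule the other seats of $X_C$ on $(t_0,s']$ using only leftward moves. This defines $x''$. Exactly $|\operatorname{ex}(t)|$ seats cross each cut $t$ inside the child. Summing over the children,
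$$\sum_j|x_j''-\hat x_j|\le4\mu.\tag{9}$$

*Step 4: update the targets.* Consider the seats of one group, and put $h_j(t)=\mathbf 1[b_{i(j)}\le t]-\mathbf 1[v_j^*\le t]$. These functions sum to zero. By the sorting fact, the group's targets in child $C$ move by $\sum_t|\sum_{j\in X_C}h_j(t)|$ in total.

For a quiet seat, $h_j$ vanishes outside its own cell. So for $t\notin C$, only loud seats contribute to the inner sum. For $t\in C$, the inner sum equals $-\sum_{j\notin X_C}h_j(t)$, and again only loud seats contribute. Summing over children and groups,
$$\sum_j|v_j^{**}-v_j^*|\le2\sum_{j\text{ loud}}|b_{i(j)}-v_j^*|\le4\mu.\tag{10}$$

Since $f$ is 2-Lipschitz, (8)–(10) give
$$\sum_jf(|x''_j-v_j^{**}|)-\sum_{j\text{ quiet}}f(|x_j-v_j^*|)\le\sum_{j\text{ loud}}(\Delta_j'-w)^++24\mu\le\operatorname{Sur}(x')+24\sum_je_j.$$
Finally,
$$\operatorname{Sur}(x')\le\operatorname{Sur}(x)\le\sum_j(|x_j-v_j|-w)^++24\sum_je_j.$$
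The term $(|x_j-v_j|-w)^+$ is zero for a quiet seat and at most $|x_j-v_j^*|$ for a loud seat. The lemma follows. ∎

**Description of the algorithm.** With $K$ from Theorem 3.1, set
$$H=\lceil2400/\varepsilon^2\rceil,\qquad A=4^H,\qquad\eta=\frac1{A(A+1)},\qquad\Gamma=\lceil K/\eta\rceil.$$
A call receives a task, ranges for its candidates, a stage $k$, and a budget $\Gamma'$. The first call receives the whole instance, the initial ranges, stage $\lceil(\log_2d)/H\rceil$, and budget $\Gamma$.

> **Algorithm 2 (Fair Rank Aggregation).**
> 1. If $k=0$, solve the task by exhaustive search and return.
> 2. Compute one solution by Algorithm 1.
> 3. Draw $h$ uniformly from $\{(k-1)H,\dots,kH-1\}$ and set $w=2^h$. Draw $\theta$ uniformly from $\{0,\dots,w-1\}$.
> 4. Call a range *long* if it has more than $w$ points. Cut each long range, from its left end, into pieces of $w$ points and a possibly shorter last piece.
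> 5. A *guess* consists of one piece of each long range and an integer flux vector $P$. Its *size* $\gamma$ is the number of long ranges plus $\sum_C|P_C|$. For each guess with $\gamma\le\Gamma'$, narrow the long ranges to the chosen pieces and split, if a schedule of flux $P$ exists. Solve each child at stage $k-1$ with budget $\Gamma'-\gamma$, and combine the results.
> 6. Return the cheapest solution found.

Every call uses fresh randomness. At stage $k$, the interval $B$ and all ranges have at most $2^{(k+1)H}$ points. For $k\ge1$ this is at most $Aw$. So each range has at most $A$ pieces, and at most $A+1$ cells meet $B$.

**Analysis of the algorithm.** Assume for now that exact matching never fails. Define
$$q_w(\Delta)=\min(w,\Delta^2/w),\qquad\Lambda_k=\frac{600}H\sum_{h=0}^{kH-1}q_{2^h},\qquad f_k(\Delta)=\Delta+\Lambda_k(\Delta).$$
Since $\sum_{h:2^h>\Delta}2\Delta/2^h\le4$, the function $\Lambda_k$ is nondecreasing and $\varepsilon^2$-Lipschitz. For any $w$ drawn at stage $k$, the function $\Lambda_{k-1}$ is constant beyond $w$. It therefore meets the conditions of Lemma 4.2.

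**Lemma 4.3.** *Consider a call at stage $k$ in which $b_i\in J_i$ for all $i\in U$. For every schedule $x$ of its task, the expected cost returned is at most $(1+\varepsilon)\Phi_k$, where*
$$\Phi_k=\sum_{i\in U}\big(c_i(b_i)+\Lambda_k(\operatorname{len}J_i)\big)+\sum_{j\in X}f_k(|x_j-v_j^*|)+\eta(\Gamma-\Gamma')|B|.$$

*Proof.* We use induction on $k$. The case $k=0$ follows from (7).

For $k\ge1$, fix $w$ and $\theta$. The *correct guess* chooses the pieces that contain the anchors, and the resulting flux $P(x)$. Let $\gamma$ be its size, and take $\Delta_j,e_j$ from Lemma 4.2. In the rest of the proof, $J_i$ is the range before narrowing. We claim that the conditional expected cost is at most
$$(1+\varepsilon)\Big(\Phi_{k-1}+48\sum_je_j+\eta\gamma|B|\Big).\tag{11}$$
If $\gamma\le\Gamma'$, the correct guess is tried, and (11) follows from Lemma 4.2 and the induction hypothesis for the children. If $\gamma>\Gamma'$, then $K\le\eta\Gamma\le\eta(\Gamma-\Gamma')+\eta\gamma$. In that case the solution of Step 2 satisfies (11), by Theorem 3.1 and (7).

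Put
$$Q_w=\sum_jq_w(|x_j-v_j^*|)+\sum_iq_w(\operatorname{len}J_i).$$
Each long range contributes $w$ to $Q_w$. A seat that contributes to the flux has $e_j=w$, and it affects at most $A+1$ entries. As $\eta|B|\le w/(A+1)$, we get
$$\eta\gamma|B|\le Q_w+\sum_je_j.\tag{12}$$

The integer $\Delta_j$ does not depend on $\theta$. A border falls within $\Delta_j$ of $v_j$ with probability at most $2\Delta_j/w$. Hence $\mathbb E_\theta\, e_j\le2q_w(\Delta_j)$.

Next, we have
$$\Delta_j\le|x_j-v_j^*|+|v_j^*-v_j|+|b_{i(j)}-v_j|,$$
and $q_w$ of a sum of three nonnegative terms is at most three times the sum of their $q_w$-values. The sorting fact gives
$$\frac1w\sum_j|v_j^*-v_j|^2\le\frac1w\sum_j|b_{i(j)}-v_j|^2\le\sum_iq_w(\operatorname{len}J_i).$$
So $\sum_jq_w(\Delta_j)\le6Q_w$, and $\mathbb E_\theta\sum_je_j\le12Q_w$.

By (12), the average of (11) over $\theta$ is at most $(1+\varepsilon)(\Phi_{k-1}+600Q_w)$. The definition of $\Lambda_k$ gives $\Phi_{k-1}+600\,\mathbb E_wQ_w=\Phi_k$. ∎

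*Proof of Theorem 4.1.* In the first call, let $x$ put seat $(a,r)$ at the position of the $r$-th member of $G_a$ in $\sigma^*$. By the sorting fact, $\sum_j|x_j-v_j^*|\le\sum_i|\sigma^*(i)-b_i|$. Lemma 4.3 and (6) bound the expected cost by
$$(1+\varepsilon)\big((1+\varepsilon^2)(1+4\varepsilon)+2\varepsilon\big)\mathrm{OPT}=(1+O(\varepsilon))\,\mathrm{OPT}.$$

A call has at most $A^\gamma(2\gamma+1)^{A+1}\le Y^\gamma$ guesses of size $\gamma$, where $Y=A\,3^{A+1}$. Along a branch of depth $r$ the sizes sum to at most $\Gamma$, so there are at most $2^{\Gamma+r}$ sequences of sizes. The number of calls at depth $r$ is thus at most $(2A+2)^r(2Y)^\Gamma$. Since $r=O(\log d)$ and $\Gamma=O(A^2\varepsilon^{-5}\log d)$, there are $d^{2^{O(1/\varepsilon^2)}}$ calls and guesses in total. A split takes time $d^{O(A)}$, and exhaustive search is used only on at most $2^H$ positions.

Amplify exact matching so that all its uses succeed with probability at least $9/10$, and discard any answer that is not a valid schedule. Every output is then fair, so its cost is at least $\mathrm{OPT}$. By Markov's inequality, the excess over $\mathrm{OPT}$ is $O(\varepsilon)\mathrm{OPT}$ with constant probability. Take the best of $O(\log d)$ runs and rescale $\varepsilon$. ∎

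## 5 Conclusion and Future Work

Footrule aggregation can be approximated arbitrarily well while meeting proportional quotas exactly, on every prefix and for any number of disjoint groups. The exponent of Algorithm 2 is far too large for practical use, and we report no experiments. Algorithm 1 is much simpler, and its expected ratio is already $1+o(1)$ whenever $\mathrm{OPT}/(d\log d)\to\infty$.

We leave open whether there is a deterministic scheme, and whether the exponent can be made independent of $\varepsilon$. We also do not know whether Kendall-tau aggregation has a PTAS in the same generality.

## A $(2+\varepsilon)$-approximation under the Kendall-tau distance

**Corollary A.1.** *For proportional quotas, any number of disjoint groups and fixed $\varepsilon$, fair rank aggregation under Kendall-tau has a randomized polynomial-time $(2+\varepsilon)$-approximation.*

*Proof.* We use the same transfer as Chakraborty et al. (2026a). The Kendall-tau distance satisfies $\mathrm{KT}\le F\le2\,\mathrm{KT}$ (Diaconis and Graham, 1977). Let $\sigma$ be the output of Theorem 4.1 with accuracy $\varepsilon/2$. For every fair ranking $\tau$,
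$$\sum_{\pi\in S}\mathrm{KT}(\pi,\sigma)\le\sum_{\pi\in S}F(\pi,\sigma)\le(1+\varepsilon/2)\sum_{\pi\in S}F(\pi,\tau)\le(2+\varepsilon)\sum_{\pi\in S}\mathrm{KT}(\pi,\tau).\qquad∎$$

## B Arbitrary quotas on a constant number of prefixes

**Theorem B.1.** *Theorem 4.1 also holds for arbitrary feasible quotas on $\kappa\ge1$ prefixes, with running time $\operatorname{poly}(n)\cdot d^{\kappa^22^{O(1/\varepsilon^2)}}$.*

*Proof.* The constrained prefixes divide $[d]$ into at most $\kappa+1$ segments, and every window is a union of segments. By (3), a stable function is 1-Lipschitz on the part of each segment that lies in $B$. So in (5), $L_j$ depends only on the segment of $p_j^-$, and $R_j$ only on the segment of $p_j^+$.

A class therefore splits into at most $(\kappa+1)^2$ fixed parts, on each of which $\varphi_j(t)-\varphi_j(s)$ is a constant of absolute value at most $2\ell$. Rounding these constants to multiples of $\varepsilon\ell$ gives $\ln|V|=O(\kappa^2\log(1/\varepsilon))$. Thus Lemma 3.4 holds with $D=\kappa^2$, without using Lemma 3.3. The count of classes in Section 3 gives $\sum_{\text{classes}}\ell=O(\varepsilon^{-2}|B|\log d)$, so Theorem 3.1 holds with $K=O(\kappa^2\varepsilon^{-5}\log d)$. Section 4 uses proportionality only through the value of $K$. ∎

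## C Hardness for arbitrary quotas

**Theorem C.1.** *There is an $\varepsilon_0>0$ such that $(1+\varepsilon_0)$-approximating fair footrule aggregation, with arbitrary prefix quotas and any number of disjoint groups, is NP-hard even for $n=16$.*

*Proof.* Consider three-dimensional matching with $m$ elements on each side, where each element lies in one, two or three triples. For some constant $\gamma_0>0$, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings all have size at most $(1-\gamma_0)m$ (Petrank, 1994).

*Quotas.* Let $M=Cm$ for a large integer constant $C$, and let $d=8M$. For $h=0,\dots,7$, *zone $h$* is $(hM,hM+9m]$. Side $k\in\{1,2,3\}$ has left zone $2k-1$ and right zone $2k$.

List the elements of a side as $e_1,\dots,e_m$. Give $e_r$ one position in the left zone and $\deg(e_r)-1$ positions in the right zone. Later elements go further left in the left zone and further right in the right zone. Let $W(e_r)$ be the smallest interval containing the positions of $e_1,\dots,e_r$.

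Each triple becomes a group of three candidates, whose seats have the windows $W(e)$ of its three elements. Each unused position gets a singleton filler group with that position as its window. To realize these windows, let $l_a(t)$ and $u_a(t)$ count the windows of group $a$ that end and start by $t$.

By induction on $r$, every schedule puts the seats of $e_r$ on the positions of $e_r$. So exactly one triple containing $e_r$ takes its left position.

*Input rankings.* The candidates of a triple have types $1,2,3$. Type $k$ *likes* the left zone of side $k$ and the right zone of side $k+1$, with sides read cyclically. This six-cycle follows the variable gadget of Chakraborty et al. (2026a). All three candidates can get zones they like exactly when the triple's seats are all left or all right.

Let $\omega_k(h)=1$ if $1\le h\le6$ and type $k$ does not like zone $h$. Let $\omega_k(h)=0$ for all other integers $h$. The numbers
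$$n_k(h)=2+\omega_k(h-1)-2\omega_k(h)+\omega_k(h+1),\qquad0\le h\le7,$$
are nonnegative and sum to 16. Construct 16 rankings, of which $n_k(h)$ place all type-$k$ candidates in zone $h$. There are at most $9m$ typed candidates, so they fit. Fillers take the remaining positions.

Summation by parts gives
$$\sum_{h'=0}^7n_k(h')|h-h'|=2\sum_{h'=0}^7|h-h'|+2\omega_k(h).$$
The fillers' positions, and the number of typed candidates in each zone, are the same in all fair rankings. Hence there is an efficiently computable $T$ such that every fair $\sigma$ satisfies
$$\Big|\mathrm{Obj}(\sigma)-T-\frac M8\,\nu(\sigma)\Big|\le81m^2,$$
where $\nu(\sigma)$ counts the typed candidates in zones they do not like.

*The gap.* A perfect matching gives $\nu=0$: put its triples on the left and all other triples on the right.

In any fair ranking, the all-left triples form a matching. In a negative instance, at least $\gamma_0m$ of the $m$ triples that are left on side 1 are therefore not all left. Each of them contributes to $\nu$, so $\nu\ge\gamma_0m$.

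Choose $C$ with $C\gamma_0/8\ge163$. Then $\mathrm{OPT}\le T+81m^2$ in the positive case and $\mathrm{OPT}\ge T+82m^2$ in the negative case. Since $\mathrm{OPT}\le d^2=64C^2m^2$, any $\varepsilon_0<1/(64C^2)$ separates the two cases. ∎
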